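# THE COMPLETENESS OF PRIMAL OPTIMISM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online linear optimization on a bounded domain when the learner receives arbitrary side information. A "primal optimistic" learner turns this information into guesses $v_t$ for the comparator $u$, and has regret roughly $\sqrt{\sum_t\|g_t\|^2\|v_t-u\|^2}$. We ask whether side information can be used in any better way, and show that it cannot. Every achievable regret bound that depends on the comparator, the side information and the gradient norms dominates a primal optimistic bound. When each guess comes with a radius, this becomes a characterization with no logarithmic loss: every such bound is matched, up to universal constants, by restarting a standard parameter-free learner $O(\log T)$ times.

## 1 BACKGROUND AND GOALS

In online linear optimization, a learner repeatedly plays a point $z_t$ in a convex set $W$ and then sees a gradient $g_t$. Its regret against $u\in W$ is
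$$R_T(u)=\sum_{t=1}^T\langle g_t,z_t-u\rangle .$$
Adaptive algorithms make this quantity small in favorable circumstances. The paper *Primal Optimism in Online Optimization*, cited below as [PO], treats the case in which the learner receives hints $v_t\in W$ that may be close to $u$. For gradients bounded by $G$ and a domain of diameter $D$, it obtains
$$R_T(u)\le\tilde O\Big(GD+\sqrt{V_T(u)}\Big),\qquad V_T(u)=\sum_{t=1}^T\|g_t\|^2\|v_t-u\|^2. \tag{1}$$
A constant hint gives parameter-free learning (Streeter & McMahan, 2012; McMahan & Orabona, 2014). The hint $v_t=z_t$ gives adaptivity to curvature (van Erven & Koolen, 2016; Cutkosky & Orabona, 2018; Asgari, 2026; Yang et al., 2026).

### 1.1 Our Goal: A Converse to Primal Optimism

A point estimate seems a very special kind of side information. We might instead receive confidence sets, conflicting opinions, or a message announcing when better information will arrive. Each case suggests its own regret bounds and algorithms. *Can any of them do something that primal optimism cannot?*

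We show that the answer is no. Divide time into epochs, where epoch $k$ lasts until its squared gradient norms add up to $4^kG^2$. At the start of epoch $k$, choose a center $x_k\in W$ and a radius $r_k>0$, and restart a parameter-free learner with these values. If $K$ is the last epoch, the regret is at most a constant times $GD+\Gamma$, where
$$\Gamma=G\sum_{k=0}^K2^k\left[r_k+\|u-x_k\|\sqrt{\log\Big(e+\frac{\|u-x_k\|}{r_k}\Big)}\right]. \tag{2}$$
Our main result is the converse. Let $B$ be any achievable bound that depends on $u$, the side information and the gradient norms. Then centers and radii can be chosen online so that
$$\Gamma\le C\,(B+GD)$$
on every sequence and for every comparator, where $C$ is a universal constant. We assume no convexity, monotonicity or continuity of $B$.

Achievable bounds were characterized by Cover (1967) for binary prediction, and by Koolen (2013) for two experts without side information. The closest general work is by Foster et al. (2015; 2018). They express achievability through the value of the full game or the existence of a Burkholder function, and derive sufficient conditions. One of their examples is a precursor of (1). Srebro et al. (2011) show that mirror descent is nearly universal for worst-case regret. To our knowledge, no explicit family of bounds was known to match all achievable bounds with side information, up to constants.

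### 1.2 Hard Restarts Are Enough

In [PO], primal optimism is interpreted as a soft form of restarting. Our result shows that ordinary restarts lose only a constant factor, relative to soft restarts or to any other way of achieving a bound of this kind. At the end of an epoch, the learner may forget the direction of every gradient it has seen. All that it needs from the side information is one point and one number per epoch.

### 1.3 Paper Organization

Section 1.4 fixes the model. Section 2 gives three applications, and Section 3 outlines the argument. Section 4 states and proves the main results, with two lemmas deferred to the appendix. Section 5 gives a second converse, for bounds that depend on gradient directions.

### 1.4 Setting and Notation

Let $W$ be a compact convex subset of a finite-dimensional Euclidean space $H$, with diameter $D>0$. In round $t$ the learner plays $z_t\in W$. It then observes $g_t$ with $\|g_t\|\le G$, and a *message* $c_t$ from an arbitrary set. The *transcript* of $T$ rounds is $\sigma=((c_t,\|g_t\|))_{t\le T}$.

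A *bound* is any function $B(\sigma,u)$ with values in $(-\infty,+\infty]$. It is *achievable* if some deterministic algorithm ensures $R_T(u)\le B(\sigma,u)$ for all $T\ge0$, all gradients and messages, and all $u\in W$. The value $+\infty$ lets us encode a fixed horizon, or a promise relating the messages to $u$. Messages may be computed from the gradients and plays, but as in (1), the bound must hold whatever the messages are. A randomized algorithm with a guarantee in expectation can be replaced by its mean.

The *energy* of a set of rounds is the sum of their $\|g_t\|^2$. Epoch $k=0,1,\dots$ ends as soon as its energy reaches $4^kG^2$, so its energy never exceeds $2\cdot4^kG^2$. We write $K\le\log_4(3T+1)$ for the number of completed epochs. For $0\le k\le K$, $\sigma^k$ is the part of $\sigma$ that precedes epoch $k$.

A *restart rule* assigns a center $x_k\in W$ and a radius $r_k>0$ to every possible $\sigma^k$. Its cost $\Gamma(\sigma,u)$ is given by (2). We write $d_k=\|u-x_k\|$. The letter $C$ denotes a universal constant that may change from line to line.

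## 2 APPLICATION: WHAT SIDE INFORMATION IS WORTH

In this section $G=D=1$, and we use Corollary 1 and Theorem 2 from Section 4.

**Minimax regret under any promise.** Let $\mathcal P$ be any nonempty set of pairs $(\sigma,u)$, and let $R^*$ be the minimax regret when only these pairs count. Apply Theorem 2 to bounds that are constant on $\mathcal P$ and infinite elsewhere. This gives
$$1+R^*\;\asymp\;1+\inf_{\text{rules}}\ \sup_{(\sigma,u)\in\mathcal P}\Gamma(\sigma,u).$$
The right side is a deterministic guessing problem in which gradient directions play no role.

The formula is precise enough to detect iterated logarithms. Take $W=[-\frac12,\frac12]$, $|g_t|=1$ and $b=2^n$, and stop after $2n$ epochs. All messages are blank except the last one before some unknown epoch $j\in(n,2n]$, which announces $u=\pm b2^{-j}$.

Guessing $0$ until the announcement and $u$ afterwards, with $2^kr_k=b/n$, costs $O(b\sqrt{\log n})$. Conversely, suppose a rule has worst-case cost $M$. On blank messages it must have $2^kr_k\le M/n$ for some $k\in[n,2n)$. Taking $j=k+1$ and the worse sign gives $M\ge\frac b2\sqrt{\log(e+bn/(2M))}$. Hence $R^*=\Theta(b\sqrt{\log\log T})$. If $j$ were known, the same formula would give $\Theta(b)$.

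**Previews and delays.** Suppose $B$ is achieved by a learner that is shown $\sigma^{k+j}$ at the start of each epoch $k$, or the whole transcript if it ends sooner. This learner sees future messages and gradient norms for about $4^j$ times the elapsed energy. We claim that $C2^j(B+1)$ is achievable with no preview.

Put the previews into the messages, delivering the first in an extra round with zero gradient. Set the bound to $+\infty$ unless the previews are truthful. Theorem 2 gives a rule whose $k$th pair depends only on $\sigma^{k+j}$. Use that pair in epoch $k+j$, and use radius $1$ in the first $j$ epochs. The new rule costs at most $2^j(\Gamma+3)$, which proves the claim. The same shift shows that every achievable bound survives a delay of $j$ epochs in the messages, at the same price.

**Many advisers.** Suppose an odd number $m$ of advisers supply hints $v^i_t$, with errors $V^i_T(u)$ as in (1). We cannot compete with the best adviser. Indeed, $\Gamma(\sigma,u)+\Gamma(\sigma,u')\ge2^K\|u-u'\|$ for every rule, even if one adviser always says $u$ and another always says $u'$.

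We can, however, compete with the median $M$ of the $V_T^i(u)$. We adapt the robust selection rule used by Hsu & Sabato (2016). Define
$$q_t(i)=\operatorname{median}_j\Big(\sum_{s\le t}\|g_s\|^2\|v_s^i-v_s^j\|^2\Big)^{1/2},$$
and let $v_t$ be the average hint of the $(m+1)/2$ advisers with the smallest $q_t(i)$.

The advisers with $V_T^i(u)\le M$ form a majority, and each has $q_t(i)\le2\sqrt M$. So every adviser selected at time $t$ also has $q_t(i)\le2\sqrt M$. Since two majorities intersect, such an adviser has $V_t^i(u)\le9M$. Apply this at the last time each adviser is selected. By convexity, $V_T(u)\le\frac2{m+1}\cdot9mM\le18M$. Corollary 1 now gives regret $O(1+\sqrt{M\log T})$, with no dependence on $m$.

## 3 SKETCH OF APPROACH

Achieving (2) is easy. The work lies in extracting a restart rule from a bound about which we know only that it is achievable.

### 3.1 Finding the Centers

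Let $\Phi_k(S)$ be the value of the remaining game at the start of epoch $k$, when the past gradients sum to $-S$. This function is convex, and we take $x_k$ to be a subgradient at $S=0$.

An adversary can keep open two possible futures, whose comparators lie near $x_k$ and near a later center $x_j$. It plays random signs along $x_j-x_k$ and then chooses the future that is worse for the learner. This forces regret of order $2^k\|x_j-x_k\|$. By waiting for a deviation of probability $2^{-n}$, it gains an extra factor $\sqrt n$ on that event. Such deviations can be chained over several epochs. Lemma 3 records the resulting inequality.

### 3.2 Finding the Radii

A radius is insurance against a wrong center, and the right amount depends on all possible futures at once. The cost (2) is convex in the radii, so by minimax duality we may assume that $(\sigma,u)$ has a known distribution. We then take $r_k$ to be roughly $(\mathbb E[\sqrt{d_k}\mid\sigma^k])^2$.

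Large values of $d_k/r_k$ are then rare enough to be matched with the rare deviations above. Taking the square root lets us use Doob's $L^2$ inequality to discard the paths on which this matching fails, at the cost of only a constant factor.

## 4 ALGORITHM AND ANALYSIS

We use one known algorithm. Let $G=1$. For every $x\in W$ and $r>0$ there is a learner $\mathcal A(x,r)$ on $W$ whose regret, on any sequence of energy $A$, is at most
$$C\Big[r\sqrt{1+A}+d\sqrt{(1+A)\lambda}+d\lambda\Big],\qquad d=\|u-x\|,\quad\lambda=\log(e+d/r). \tag{3}$$
This follows from the main theorem of Zhang et al. (2024) with $\alpha=1$ and $\varepsilon=r$, shifted to $x$ and combined with the constraint reduction of Cutkosky (2020).

---

**Algorithm 1** Primal Optimism by Restarts

**Input:** a restart rule.

**for** $k=0,1,2,\dots$ **do**

1. Get $(x_k,r_k)$ by applying the rule to $\sigma^k$.
2. Run a fresh copy of $\mathcal A(x_k,\ r_k+4^{-k}D)$ on the vectors $g_t/G$ until epoch $k$ ends.

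---

We begin with the consequence for the bound (1), and then give the full characterization.

**Corollary 1.** *For every achievable bound $B$ there are hints $v_t\in W$, each determined by the transcript before round $t$, such that for all $\sigma$ and $u$,*
$$\sqrt{V_T(u)}\le C\,(B(\sigma,u)+GD).$$
*Conversely, for arbitrary hints supplied as messages, Algorithm 1 with a suitable rule ensures $R_T(u)\le C\big(GD+\sqrt{V_T(u)\log(2+T)}\big)$.*

*Proof.* Take the rule from Theorem 2(b), and set $v_t=x_k$ during epoch $k$. Then $V_T(u)\le2G^2\sum_k4^kd_k^2\le2\Gamma^2$.

For the converse, let $x_k$ be the $\|g_t\|^2$-weighted mean of the hints in epoch $k-1$. This is an epoch-wise version of the averaging in [PO]. By convexity, $G^2\sum_{k=1}^K4^kd_k^2\le4V_T(u)$. Now apply Lemma 4 from the appendix and Theorem 2(a). $\square$

The factor $\sqrt{\log T}$ between the two halves is the familiar price of parameter-free learning, which is present even for a constant hint. Including the radii removes this gap.

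**Theorem 2.** *There is a universal constant $C$ such that:*

*(a) For every restart rule, Algorithm 1 achieves the bound $C(\Gamma+GD)$.*

*(b) For every achievable bound $B$, some restart rule satisfies $\Gamma(\sigma,u)\le C\,(B(\sigma,u)+GD)$ for all $\sigma$ and $u$.*

*Proof.* Rescale so that $G=D=1$.

For (a), apply (3) in epoch $k$ with $r=r_k+4^{-k}$. We have $1+A\le3\cdot4^k$, and $\lambda$ is at most both $\log(e+d_k/r_k)$ and $\log(e+4^k)\le2\cdot4^k$. So the regret in this epoch is at most $C2^{-k}$ plus $C$ times the $k$th term of (2). Sum over $k$.

We prove (b) in four steps. Call $(\sigma,u)$ an *instance* if $B(\sigma,u)<\infty$. Only instances need to be considered.

**Step 1: the centers.** For a transcript $\sigma$ and $S\in H$, define
$$\Phi_\sigma(S)=\inf_{\text{algorithms}}\ \sup\Big\{\langle S,u\rangle+\sum_i\langle g_i,z_i-u\rangle-B(\sigma\sigma',u)\Big\}.$$
The supremum is over $u\in W$ and all finite, possibly empty, sequences $(g_i,c_i)$. Here $\sigma'$ is the transcript of that sequence, and $z_i$ are the algorithm's plays on it. This is a conditional game value of the kind used by Foster et al. (2015).

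Algorithms can be averaged, and the expression in braces is affine in the pair (algorithm, $S$). Hence $\Phi_\sigma$ is convex. It also satisfies
$$\Phi_\sigma(S+S')\le\Phi_\sigma(S)+\max_{w\in W}\langle S',w\rangle.$$
So $\Phi_\sigma$ is either identically $\pm\infty$, or finite with all its subgradients in $W$.

Suppose the next message is $c$ and the next gradient is $\pm a\nu$, for a unit vector $\nu$. Averaging over the two signs cancels the learner's loss in that round, so
$$\Phi_\sigma(S)\ge\tfrac12\Phi_{\sigma(c,a)}(S+a\nu)+\tfrac12\Phi_{\sigma(c,a)}(S-a\nu).$$
Let $a_i$ be the norms in $\sigma'$, and let $\varepsilon_i$ be independent random signs. Iterating and then applying Jensen's inequality gives
$$\Phi_\sigma(S)\ \ge\ \mathbb E\,\Phi_{\sigma\sigma'}\Big(S+\nu\sum_i\varepsilon_ia_i\Big)\ \ge\ \Phi_{\sigma\sigma'}(S). \tag{4}$$
Achievability and the empty continuation give, respectively,
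$$\Phi_\emptyset(0)\le0,\qquad\Phi_\sigma(S)\ge\langle S,u\rangle-B(\sigma,u). \tag{5}$$
Thus $\Phi$ is finite at every prefix of an instance. Choose $x_k\in\partial\Phi_{\sigma^k}(0)$ when this function is finite, and choose $x_k\in W$ arbitrarily otherwise.

For an instance, put $\mu_k=-\Phi_{\sigma^k}(0)$ for $k\le K$. Also put $\mu_{K+1}=B(\sigma,u)$ and $x_{K+1}=u$. By (4) and (5),
$$\Delta_k:=\mu_k-\mu_{k-1}\ge0,\qquad\sum_{k=1}^{K+1}\Delta_k\le B(\sigma,u). \tag{6}$$
For $k\le K$, the increment $\Delta_k$ is determined by $\sigma^k$.

**Step 2: an inequality for each instance.** For $k\le K$, let $\rho_k$ be $\max_{k\le j\le K}d_j$ rounded up to an integer power of $2$, with zero left unchanged. Set $\rho_k=0$ for $k>K$. This sequence is nonincreasing and at most $1$. A *plateau* is a maximal interval of $\{1,\dots,K\}$ on which $\rho_k$ is constant and positive. The following lemma is proved in the appendix.

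**Lemma 3.** *Fix an instance. Let $I$ be a union of final segments of plateaus. Let $n_k\ge0$, for $k\in I$, be integers that are nonincreasing within each plateau. Then*
$$\sum_{k\in I}2^k\rho_k\sqrt{\min(n_k,4^k)}\le384\Big(2B(\sigma,u)+\sum_{k\in I}2^{n_k}\Delta_k\Big).$$

Both $I$ and the $n_k$ may depend on the entire instance.

**Step 3: radii for a known distribution.** Fix a finitely supported distribution on instances. Let $\mathcal F_k$ reveal $\sigma^k$ if $K\ge k$, and the whole instance otherwise. This is a filtration, and we write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Set $r_0=1$, and for $k\ge1$ define
$$Y_k=\sqrt{\rho_k},\qquad N_k=\mathbb E_kY_k,\qquad r_k=N_k^2+4^{-k}.$$
When $K\ge k$, the radius $r_k\in[4^{-k},2]$ is a function of $\sigma^k$, as a restart rule requires. Put
$$\varphi_k(y)=\sqrt{\log(e+y^2/r_k)},\qquad U_k=Y_k^2\,\varphi_k(Y_k).$$
We have $d_k\le Y_k^2$ and $N_k^2\le\mathbb E_kU_k$. The term $k=0$ in (2) is at most $3$. Therefore
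$$\mathbb E\,\Gamma\le4+2\sum_{k\ge1}2^k\,\mathbb EU_k. \tag{7}$$

If $Y_k>0$, let $b(k)$ be the last index of the plateau containing $k$. Call such a $k$ *good* if $N_i\le8Y_k$ for all $i\in[k,b(k)]$, and *bad* otherwise. The good indices form a final segment of each plateau.

*Bad indices contribute little.* Suppose $k$ is bad. Since $Y_i\le Y_k$ for $i\ge k$, some $i\ge k$ satisfies $m:=\mathbb E_iY_k\ge N_i>8Y_k$. The function $\varphi_k$ is increasing and is known at time $i$, so
$$\mathbb E_i\sqrt{U_k}\ \ge\ \sqrt{\varphi_k(m/2)}\;\mathbb E_i\big[Y_k\mathbf 1\{Y_k\ge m/2\}\big]\ \ge\ \frac m2\sqrt{\varphi_k(m/2)}\ \ge\ 4\sqrt{U_k}.$$
Doob's $L^2$ inequality now gives
$$\mathbb E\big[U_k\mathbf 1\{k\text{ bad}\}\big]\le\frac1{16}\,\mathbb E\max_{i\ge k}\big(\mathbb E_i\sqrt{U_k}\big)^2\le\frac14\,\mathbb EU_k. \tag{8}$$

*Good indices are covered by Lemma 3.* For good $k$, define
$$\xi_k=\max_{k\le i\le b(k)}\frac{Y_k}{N_i}\ge\frac18,\qquad n_k=1+\lceil\log_4(8\xi_k)\rceil\ge1.$$
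These are nonincreasing within each plateau. The ratio $Y_k^2/r_k$ is at most both $\xi_k^2\le16^{n_k}/1024$ and $4^k$. Hence
$$U_k\le\sqrt3\,\rho_k\sqrt{\min(n_k,4^k)}. \tag{9}$$

We next show that the weights $2^{n_k}$ are bounded on average:
$$\mathbb E_k\big[2^{n_k}\mathbf 1\{k\text{ good}\}\big]\le64. \tag{10}$$
We may assume $N_k>0$. Let $Z=\max_{k\le i\le b(k)}N_k/N_i$ when $Y_k>0$, and let $Z=0$ otherwise. For $s\ge1$, let $\tau$ be the first $i\ge k$ with $N_i\le N_k/s^2$. This is a bounded stopping time, because $N_i$ is eventually zero. If $Z\ge s^2$, then $\tau\le b(k)$, and so $Y_\tau=Y_k$. It follows that
$$\mathbb E_k\big[Y_k\mathbf 1\{Z\ge s^2\}\big]\le\mathbb E_kY_\tau=\mathbb E_kN_\tau\le N_k/s^2.$$
For $s<1$ the left side is at most $N_k$. Integrating over $s>0$ gives $\mathbb E_k[Y_k\sqrt Z]\le2N_k$.

For good $k$ we have $8Y_k/N_k\ge1$, and therefore
$$2^{n_k}\le4\sqrt{8\xi_k}=4\sqrt{8Y_k/N_k}\,\sqrt Z\le32\,Y_k\sqrt Z/N_k.$$
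This proves (10).

Since $\Delta_k\mathbf 1\{K\ge k\}$ is $\mathcal F_k$-measurable, (6) and (10) imply $\mathbb E\sum_{k\text{ good}}2^{n_k}\Delta_k\le64\,\mathbb EB$. Combining this with (8), (9) and Lemma 3, we get
$$\sum_{k\ge1}2^k\,\mathbb EU_k\le\frac43\cdot\sqrt3\cdot384\cdot66\ \mathbb EB.$$
By (7), $\mathbb E\,\Gamma\le4+C_0\,\mathbb EB$ for a universal constant $C_0$.

**Step 4: one rule for all instances.** The centers did not depend on the distribution. With the centers fixed, $\Gamma$ is convex in the radii. Indeed, $L(r)=\log(e+d/r)$ satisfies $L\ge1$ and
$$L''=\frac{d(2er+d)}{r^2(er+d)^2}\ge(L')^2,$$
so $(\sqrt L)''=(2LL''-(L')^2)/(4L^{3/2})\ge0$.

Let $\mathcal R$ be the product of the intervals $[4^{-k},2]$, with one factor for each possible $\sigma^k$. It is compact by Tychonoff's theorem. Each instance imposes the closed convex constraint
$$\Gamma(\sigma,u)\le4+C_0B(\sigma,u),$$
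which involves finitely many coordinates. By Step 3 and the finite-dimensional minimax theorem, any finite set of these constraints has a common solution. By compactness, all of them do. $\square$

## 5 DISCUSSION AND CONNECTIONS WITH FULL-MATRIX BOUNDS

Theorem 2 concerns bounds that see the gradients only through their norms. Full-matrix bounds depend on $g_tg_t^\top$, and the discussion in [PO] raises them as a possible extension. They also admit a converse. It relies on the freedom, allowed in [PO], to choose $v_t$ after seeing $g_t$.

**Theorem 5.** *Suppose an algorithm guarantees a bound $B$ that depends on $u$, the messages and the gradients, and is unchanged when any $g_t$ is replaced by $-g_t$. Then there are hints $v_t\in W$, determined by rounds $1,\dots,t$, such that on every sequence and for every $u$,*
$$\sum_{t=1}^T\langle g_t,v_t-u\rangle^2\le28B^2.$$

*Proof.* Let $z_t^\varepsilon$ be the algorithm's play when it receives the true messages and the gradients $\varepsilon_ig_i$, for independent random signs $\varepsilon_i$. Choose $v_t$ among the possible values of $z_t^\varepsilon$ so that $\langle g_t,v_t\rangle$ is a median of $\langle g_t,z_t^\varepsilon\rangle$.

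We use a stopping argument in the style of Burkholder (1966). Fix a sequence and a comparator with $B<\infty$, and put $\zeta_t=\langle g_t,z_t^\varepsilon-u\rangle$. The martingale $M_t=B-\sum_{i\le t}\varepsilon_i\zeta_i$ is nonnegative at time $T$, and hence at all times. So $|\zeta_t|\le M_{t-1}$.

Let $\tau$ be the first time that $M_t>4B$, or $T$ if there is none. Then $M_\tau\le8B$, and so
$$\mathbb E\sum_{t\le\tau}\zeta_t^2=\mathbb EM_\tau^2-B^2\le7B^2.$$
For each $t\le T$, the maximal inequality gives $\Pr(t\le\tau)\ge3/4$. Since $\langle g_t,v_t-u\rangle$ is a median of $\zeta_t$, we have $\zeta_t^2\ge\langle g_t,v_t-u\rangle^2$ with probability at least $1/2$. Both events hold together with probability at least $1/4$, which gives the claim. $\square$

For $N$ experts with losses in $[-1,1]$, Chen et al. (2021) obtain regret $O\big(\log(NT)+\sqrt{\log(NT)\sum_t(g_{t,i}-m_t)^2}\big)$ against each expert $i$. The scalars $m_t\in[-1,1]$ may be chosen after the round. Taking $m_t=\langle g_t,v_t\rangle$, Theorem 5 shows that their algorithm, given suitable hints, matches every achievable sign-invariant bound against single experts up to these logarithms.

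Several questions remain.

- **Computation.** Theorem 2(b) is an existence result with a large constant. It does not give an efficient way to compute the rule from $B$.
- **Other geometries.** The proof of (b) works in any norm, with gradients measured in the dual norm. Part (a) needs (3), which fails on the simplex without a dependence on dimension. We do not know whether restarting with a new prior is complete there up to constants.
- **Dual optimism.** Bounds involving $\|g_t-h_t\|$ are not sign-invariant, so neither of our converses covers them.

## REFERENCES

[PO] *Primal Optimism in Online Optimization.* Manuscript.

K. Asgari. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190, 2026.

D. L. Burkholder. Martingale transforms. *Annals of Mathematical Statistics*, 1966.

L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. *COLT*, 2021.

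T. M. Cover. Behavior of sequential predictors of binary sequences. *Transactions of the Fourth Prague Conference on Information Theory*, 1967.

A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.

A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

D. J. Foster, A. Rakhlin, and K. Sridharan. Adaptive online learning. *NeurIPS*, 2015.

D. J. Foster, A. Rakhlin, and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. *COLT*, 2018.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

W. M. Koolen. The Pareto regret frontier. *NeurIPS*, 2013.

H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. *COLT*, 2014.

N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.

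M. Streeter and H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. *NeurIPS*, 2012.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.

T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. *NeurIPS*, 2016.

W. Yang, M. Schliserman, P. Zhao, T. Koren, and L. Zhang. Revisiting universal online convex optimization. arXiv:2612.49342, 2026.

Z. Zhang, H. Yang, A. Cutkosky, and I. Ch. Paschalidis. Improving adaptive online learning using refined discretization. *ALT*, 2024. arXiv:2309.16044.

## A PROOFS

Throughout this appendix, $G=D=1$.

### A.1 Proof of Lemma 3

Fix an instance. For $0\le k\le K$, define
$$f_k(S)=\Phi_{\sigma^k}(S)+\mu_k-\langle x_k,S\rangle.$$
This function is convex and nonnegative, with $f_k(0)=0$. For $1\le k\le K+1$, define
$$F_k(S)=f_{k-1}(S)+\Delta_k-\langle x_k-x_{k-1},S\rangle=\Phi_{\sigma^{k-1}}(S)+\mu_k-\langle x_k,S\rangle.$$
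By (4) and (5), $F_k\ge0$. For $k\le K$, let $X=\sum_t\varepsilon_t\|g_t\|$, summed over epoch $k-1$. For every unit vector $\nu$, (4) gives
$$F_k(S)\ge\mathbb Ef_k(S+X\nu)\ge f_k(S). \tag{11}$$

**One epoch.** We claim that for $1\le k\le K$ and every integer $m\ge0$,
$$2^{-m}f_k(S+p)\le F_k(S)\qquad\text{whenever}\quad\|p\|\le\tfrac1{12}2^k\sqrt{\min(m,4^k)}. \tag{12}$$
For $m=0$ this follows from (11). Otherwise, put $q=\lceil\min(m,4^k)/8\rceil\le m$ and $\theta=4^{k-1}/(2q)$.

Epoch $k-1$ has energy at least $4^{k-1}$, and each round has energy at most $1$. Since $(q-1)(\theta+1)+\theta\le4^{k-1}$, we can greedily form $q$ disjoint groups of its rounds, each of energy at least $\theta$. Let $X_1,\dots,X_q$ be the corresponding parts of $X$. Khinchin's inequality (Szarek, 1976) gives $\mathbb E|X_i|\ge\sqrt{\theta/2}$, so
$$h:=\sum_{i=1}^q\mathbb E|X_i|\ \ge\ 2^{k-2}\sqrt q\ \ge\ \tfrac1{12}2^k\sqrt{\min(m,4^k)}.$$

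Let $\chi=\prod_i\frac{1+\operatorname{sign}X_i}2\in[0,1]$, with $\operatorname{sign}0=0$. By independence and symmetry, $\mathbb E\chi=2^{-q}$ and $\mathbb E[\chi X]=2^{-q}h$. Using (11), $f_k\ge0$ and Jensen's inequality,
$$F_k(S)\ge\mathbb E[\chi f_k(S+X\nu)]\ge2^{-q}f_k(S+h\nu).$$
Thus $f_k\le2^mF_k(S)$ at both ends of the segment from $S$ to $S+h\nu$. Convexity gives (12).

**A chain of epochs.** Let $1\le a\le j\le K+1$, and let $n_a\ge\dots\ge n_j\ge0$ be integers. Put $h_k=\frac1{12}2^k\sqrt{\min(n_k-n_{k+1},4^k)}$. We claim that
$$\sum_{k=a}^{j-1}h_k\|x_j-x_k\|\le2\sum_{k=a}^j2^{n_k}\Delta_k. \tag{13}$$

Take vectors $p_k$ with $\|p_k\|\le h_k$. Let $S_{a-1}=0$ and $S_k=p_a+\dots+p_k$. Take any weights $w_k\ge0$ with $w_{k+1}\le2^{n_{k+1}-n_k}w_k$. By (12),
$$w_{k+1}f_k(S_k)\le w_kF_k(S_{k-1})\qquad(a\le k<j),$$
and we also have $0\le w_jF_j(S_{j-1})$. When we add these inequalities, the $f$ terms telescope, leaving
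$$\sum_{k=a}^jw_k\langle x_k-x_{k-1},S_{k-1}\rangle\le\sum_{k=a}^jw_k\Delta_k.$$
Apply this once with weights $2^{n_k}$ and vectors $p_k$, and once with weights $2^{n_k}-1$ and vectors $-p_k$. Both choices of weights are allowed. Adding the two results gives
$$\sum_{k=a}^{j-1}\langle p_k,x_j-x_k\rangle=\sum_{k=a}^j\langle x_k-x_{k-1},S_{k-1}\rangle\le2\sum_{k=a}^j2^{n_k}\Delta_k.$$
Maximizing over the $p_k$ proves (13).

**Summing over plateaus.** Consider a plateau of value $\rho$ that meets $I$ in the final segment $[a,b]$. Since $\rho_{b+1}\le\rho/2$, we have $d_b>\rho/2$. Let $j\in(b,K+1]$ be the first index with $\rho_j\le\rho/4$. Then $\|x_b-x_j\|\ge\rho/4$, so every $k$ satisfies
$$\|x_b-x_k\|+\|x_j-x_k\|\ge\rho/4.$$
For this plateau alone, extend $n_a,\dots,n_b$ by zeros up to index $j$. Apply (13) with endpoint $b$ and with endpoint $j$, and add the results:
$$\frac\rho4\sum_{k=a}^bh_k\le4\Big(\sum_{k=a}^b2^{n_k}\Delta_k+\sum_{k=b+1}^j\Delta_k\Big).$$
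Since $n_k=\sum_{i=k}^b(n_i-n_{i+1})$, subadditivity gives
$$\sum_{k=a}^b2^k\sqrt{\min(n_k,4^k)}\le\sum_{k=a}^b2^k\sum_{i=k}^b\sqrt{\min(n_i-n_{i+1},4^i)}\le24\sum_{i=a}^bh_i.$$
So this plateau contributes at most $384\big(\sum_{k=a}^b2^{n_k}\Delta_k+\sum_{k=b+1}^j\Delta_k\big)$ to the left side of the lemma.

Finally, if $k\in(b,j]$, then $\rho_{k-1}\in\{\rho,\rho/2\}$. Each $k$ therefore lies in $(b,j]$ for at most two plateaus. Summing over plateaus and using (6) proves the lemma. $\square$

### A.2 Radii for Given Centers

**Lemma 4.** *Any rule for choosing centers can be completed to a restart rule with*
$$\Gamma\le5+9\sqrt{K\sum_{k=1}^K4^kd_k^2}.$$

*Proof.* Set $r_0=1$, so that epoch $0$ costs at most $3$. We may assume $K\ge1$. For $k\ge1$, set $r_k=2^{-k}\epsilon_k$, where
$$\epsilon_1=1,\qquad\epsilon_{k+1}=\epsilon_k/2+y_k,\qquad y_k=2^k\|x_{k+1}-x_k\|.$$
Each $r_k$ is determined by $\sigma^k$. For the analysis, put $x_{K+1}=u$ and $\delta_k=2^kd_k$. Then $|\delta_k-y_k|\le\delta_{k+1}/2$ and $\delta_{K+1}=0$. With all sums over $1\le k\le K$,
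$$\sum\epsilon_k\le2+2\sum y_k\le2+3\sum\delta_k\le2+3\sqrt{K\sum\delta_k^2}.$$

Next, define
$$\psi_k=\delta_k\sqrt{\log(e+\delta_k/\epsilon_k)},\qquad\lambda_k=\log(8\epsilon_{k+1}/\epsilon_k)=\log(4+8y_k/\epsilon_k).$$
If $\delta_k\le4y_k$, then $\psi_k\le\delta_k\sqrt{\lambda_k}$. Otherwise $\delta_k\le\frac23\delta_{k+1}$, and
$$\log(e+\delta_k/\epsilon_k)\le\lambda_k+\log(e+\delta_{k+1}/\epsilon_{k+1}).$$
In both cases $\psi_k\le\delta_k\sqrt{\lambda_k}+\frac23\psi_{k+1}$.

By induction $\epsilon_k\le2^k$, so the telescoping sum $\sum\lambda_k$ is at most $4K$. The Cauchy–Schwarz inequality gives
$$\sum\psi_k\le3\sum\delta_k\sqrt{\lambda_k}\le6\sqrt{K\sum\delta_k^2}.$$
Since $\Gamma\le3+\sum(\epsilon_k+\psi_k)$, the lemma follows. $\square$
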